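# On a Minimax Equivalence Between Boosting for Classification and Boosting for Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a single boosting algorithm can be optimal for classification and for bipartite ranking at once, with respect to the 0-1 metrics themselves. After $T$ calls to a weak learner with edge $\gamma$, no algorithm can guarantee an operating point above the ROC curve of $T$ independent votes. For every $\gamma$ below an absolute constant, we give a deterministic polynomial-time algorithm that matches this entire curve, with both error rates within a factor $1+\delta$, using $T+O(\gamma^{-1}\ln(T/\delta))$ calls. One scoring function therefore competes with the best $T$-call algorithm for each misclassification cost, for the AUC, for each $p$-norm push, and for the exponential and logistic objectives of both tasks. The additive term has the optimal order when $T\ge\gamma^{-5}$ and $1/T\le\delta\le\gamma$. Our scoring function is a branching program, and we prove that no linear combination of the weak hypotheses has the same property.

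**Keywords:** supervised classification, bipartite ranking, ROC curve, boost-by-majority, minimax optimality

## 1. Introduction

A scoring function is usually trained for one performance metric and then judged by several. Ertekin and Rudin (2011), extending Rudin and Schapire (2009), showed that this need not involve a compromise. For each $p$, the classification algorithm P-Classification and the ranking algorithm P-Norm Push (Rudin, 2009) have the same minimizers, up to an intercept. The case $p=1$ relates AdaBoost (Freund and Schapire, 1997) to RankBoost (Freund et al., 2003). This equivalence concerns two convex surrogates at a time. The solution changes with $p$, and their experiments found no such equivalence for the logistic loss.

We study the question behind that work: *can one boosting algorithm do as well, on every classification and ranking metric, as the best algorithm designed for that metric alone?*

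For the misclassification error, the best algorithm is known. Boost-by-majority (Freund, 1995) turns $T$ calls to an adversarial weak learner into a classifier as accurate as the majority of $T$ independent voters, and this cannot be improved. It does so by giving up on examples far from one decision boundary. A ranking algorithm cannot give up on them, since they lie near other boundaries. If it spreads its weight over many boundaries, the weak learner can supply its whole edge at a few of them and nothing at the others.

We prove that this conflict costs only a lower-order number of calls.

- **All metrics at once.** With $O(\gamma^{-1}\ln(T/\delta))$ extra calls, one scoring function is within a factor $1+\delta$ of the optimal $T$-call guarantee for every pair of misclassification costs (Theorem 2). Reaching a fixed accuracy takes on the order of $\gamma^{-2}$ calls, so the overhead is a vanishing fraction as $\gamma\to0$.
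- **The overhead is necessary.** A matching lower bound of order $\gamma^{-1}\ln T$ holds for large $T$ (Theorem 5).
- **Linear combinations are insufficient.** An algorithm that outputs $\sum_t\lambda_th_t$ after $(1+o(1))T$ calls can be forced to lose a factor close to $3/2$ at some cost (Theorem 6). This covers all the boosting algorithms named above.

As a consequence we obtain the minimax misranking error of boosting, up to the same overhead. To our knowledge it had not been determined. For instance, when $\gamma^2T=1$ and $\gamma\to0$, it tends to $0.079$, while the usual exponential bound $(1-\gamma^2)^T$ tends to $0.368$.

Several other lines of work treat many metrics together. Kotlowski et al. (2011), Gao and Zhou (2015) and Mao et al. (2025) bound ranking regret by surrogate classification regret. Omnipredictors (Gopalan et al., 2022; Hu et al., 2025; Gibbs and Tibshirani, 2025; Bateni et al., 2026) compete with a fixed class of functions under many losses. Our benchmark is instead the best algorithm with a given budget of calls. Drifting games (Schapire, 2001; Wang and Kohn, 2022) analyze this benchmark for a loss chosen in advance. Luo and Schapire (2014) control many margin levels together, up to constants in the exponent.

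Section 2 gives definitions. Section 3 presents the algorithm and proves the equivalence, and Section 4 proves the two limitations. Section 5 derives the consequences for rank statistics, convex objectives and probability estimates. As in Ertekin and Rudin (2011), all losses are measured on the training set.

## 2. Definitions

The training set has $I$ positive and $K$ negative instances in $\mathcal X$, and $m=I+K$. For $A\subseteq\mathcal X$, let $P(A)$ and $Q(A)$ be the fractions of the positives and of the negatives that lie in $A$.

A threshold rule for $f:\mathcal X\to[-\infty,\infty]$ predicts $+1$ on $\{f>c\}$ or on $\{f\ge c\}$. Let FN and FP be its false negative and false positive rates. For costs $a,b\ge0$, put
$$R_f(a,b):=\min_{\text{threshold rules}}\ (a\,\mathrm{FN}+b\,\mathrm{FP}).$$
The misclassification error at the best threshold is $R_f(I/m,K/m)$.

Fix $0<\gamma\le1/2$ and write
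$$r:=\frac{1+\gamma}2,\qquad w:=\frac{1-\gamma}2,\qquad \ell:=\ln\frac rw\in[2\gamma,3\gamma].$$
A *weak learner* receives a distribution on the training set and returns $h:\mathcal X\to\{-1,1\}$ with weighted error at most $w$. It may be adversarial and may depend on earlier rounds. An *$N$-call booster* chooses $N$ distributions adaptively and outputs a scoring function that depends on $x$ only through $h_1(x),\dots,h_N(x)$.

Suppose that $T$ votes are independent given the label, and that each is right with probability $r$. The least possible cost is then
$$B_T(a,b):=\sum_{k=0}^T\binom Tk\min\big(a\,r^kw^{T-k},\ b\,w^kr^{T-k}\big).$$

A *potential* is a continuous, nonnegative, concave function $\Phi(P,Q)$ on $[0,\infty)^2$ that is homogeneous of degree one. Potentials are superadditive, and hence nondecreasing in each argument. We abbreviate $\Phi(P(A),Q(A))$ to $\Phi(A)$.

A hypothesis that is $+1$ on a fraction $\alpha$ of the positives and a fraction $\beta$ of the negatives in a set splits that set in two. Accordingly, define
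$$(S_{\alpha,\beta}\Phi)(P,Q):=\Phi(\alpha P,\beta Q)+\Phi((1-\alpha)P,(1-\beta)Q),\qquad S:=S_{r,w}.$$
These operators are linear and preserve order. Also $S_{\alpha,\beta}\Phi\le\Phi$ and $B_T=S^T\min$.

Throughout, $\varepsilon$ is a sufficiently small absolute constant, and $\gamma_0:=\varepsilon/12$. Thus $\gamma\le\gamma_0$ implies $\ell\le\varepsilon/4$. In expressions of the form $O(\varepsilon\cdots)$, the implied constants do not depend on $\varepsilon$.

## 3. Equivalence Relationships

One direction of the equivalence says that independent votes limit every booster, whatever its metric. This is essentially the lower bound of Freund (1995).

**Proposition 1** *(No booster beats independent votes.)* Let $T\ge1$ and $0<\delta<1$. On any training set of distinct instances with $I$ and $K$ large enough, there is a weak learner against which every $T$-call booster has
$$R_f(a,b)\ge(1-\delta)B_T(a,b)\quad\text{for all }a,b\ge0.$$

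**Proof** Group the examples by their label and by the outputs of the earlier hypotheses. Say that a hypothesis *errs at rate $q$* on a group of size $n$ if it misclassifies exactly the $\lfloor qn\rfloor$ lightest members. These carry at most a fraction $q$ of the group's weight. The weak learner may therefore err at rate $w$ on every group.

After $T$ rounds, the number of examples with a given label and output pattern is within $T$ of its value under independent votes. For large $I$ and $K$, every pattern thus has at least $1-\delta$ times its ideal mass in each class. Any threshold rule pays at least $\min(aP,bQ)$ on a pattern with masses $(P,Q)$. ∎

The other direction is our main result.

**Theorem 2** *(One booster matches independent votes at all costs.)* There is an absolute constant $C$ such that the following holds for $\gamma\le\gamma_0$, $T\ge1$ and $0<\delta\le1/2$. The algorithm in Figure 1 makes
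$$N\le T+\frac C\gamma\ln\frac T\delta$$
calls. For every training set and every weak learner, its output satisfies
$$R_f(a,b)\le(1+\delta)B_T(a,b)\quad\text{for all }a,b\ge0.$$

The algorithm partitions $\mathcal X$ into cells. For each cost, each cell carries a *countdown*, which is the number of independent votes it still needs. A hypothesis that is good on the cell lowers the countdown by more than one, and a poor hypothesis lowers it by less. Cells that are behind receive exponentially more weight.

The reason this works is that a local edge $g\gamma$ is worth roughly $g^2$ votes. A weak learner that distributes its edge unevenly therefore gives away extra information. Lemma 3 shows that this surplus pays for the curvature of the exponential weights, so that no error term accumulates over the rounds.

### 3.1 The Algorithm

Call a bounded function $\varphi:\mathbb R\to(0,\infty)$ *flat* if $\ln\varphi$ is $(\varepsilon/\ell)$-Lipschitz. The *flat potential* with density $\varphi$ is
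$$\Phi[\varphi](P,Q):=\int\min\big(Pe^{-y/2},\,Qe^{y/2}\big)\,\varphi(y)\,dy .$$
For $P,Q>0$, a change of variable gives
$$\Phi[\varphi](\alpha P,\beta Q)=\Phi\Big[\sqrt{PQ}\ \varphi\big(\cdot+\ln\tfrac PQ\big)\Big](\alpha,\beta).\tag{1}$$
Hence a statement about flat potentials at $(P,Q)$ can be moved to $(1,1)$. It also follows that $S\Phi[\varphi]$ has density $\sqrt{rw}\,(\varphi(\cdot+\ell)+\varphi(\cdot-\ell))$. This density is flat and is within a factor $e^{2\varepsilon}$ of $\varphi$.

Set
$$\delta':=\frac\delta{10},\qquad J:=1201,\qquad \eta:=\frac\ell{20},\qquad \sigma:=\frac{2\ell}\varepsilon,\qquad \Delta:=(J+1)\ell+\sigma\ln\frac1{\delta'},$$
$$T':=T+2\Big\lceil\frac{10(2\Delta+\ell)}{\ell^2}\Big\rceil,\qquad N:=T'+\Big\lceil\frac1\eta\ln\frac{6(T+1)}{\delta'}\Big\rceil .$$
This $N$ satisfies the bound in Theorem 2.

Let $\zeta$ have the Laplace density $e^{-|y|/\sigma}/(2\sigma)$. For each $\theta\in\{0,\ell,\dots,T\ell\}$, consider
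$$\Phi_0(P,Q):=\mathbb E\min\big(P,\ e^{\theta+\Delta+\zeta}Q\big)\tag{2}$$
and its mirror image, in which $P$ and $Q$ are exchanged. These $2(T+1)$ potentials are the *targets*. We index them by $\tau$ and omit the index when possible. The density of (2) is proportional to $e^{y/2-|y-\theta-\Delta|/\sigma}$, so every target is flat.

Put $\Phi_n:=S^n\Phi_0$ for integers $n$, and interpolate linearly to define $\Phi_\nu$ for real $\nu\ge0$. Let
$$\Psi_\nu:=\int_0^1\Phi_{\nu+u}\,du,\qquad D_\nu:=-\frac{\partial\Psi_\nu}{\partial\nu}=\Phi_\nu-S\Phi_\nu .$$
Then $\Psi_\nu$ is flat and nonincreasing in $\nu$, and
$$\Phi_{\nu+1}\le\Psi_\nu\le\Phi_\nu,\qquad S\Psi_\nu=\Psi_{\nu+1}.$$
Write $\varphi_\nu$ and $\psi_\nu$ for the densities of $\Phi_\nu$ and $\Psi_\nu$. Since $e^{2\varepsilon}-1\le3\varepsilon$, their logarithms are $3\varepsilon$-Lipschitz in $\nu$.

Finally, for $P,Q>0$, $\nu>J$ and a split $(\alpha,\beta)$, define
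$$c_\pm:=\frac{\sqrt{PQ}}{D_\nu(P,Q)}\int_{-\ell}^{\ell}e^{\mp y/2}\,\psi_{\nu-1}\big(y+\ln\tfrac PQ\big)\,dy,\tag{3}$$
$$Y:=c_+(\alpha-r)+c_-(w-\beta),\qquad j:=1-\frac1\eta\ln(1-\eta Y).\tag{4}$$
Here $Y$ measures how much better the split is than one independent vote, and $j$ is the number of votes credited for it. Let $\nu'$ be $\nu-j$ clipped to $[0,\nu]$.

---

1. **Input:** training set, weak learner, parameters $\gamma,T,\delta$.
2. **Initialize:** there is one cell, $\mathcal X$. For each target $\tau$, its countdown distribution $\pi_{\tau,\mathcal X}$ is the point mass at $T'$.
3. **Loop for** $t=1,\dots,N$:

   (a) Call $(\tau,A,\nu)$ *active* if $\nu>J$, $\pi_{\tau,A}(\nu)>0$, and the cell $A$ contains both classes. For each active triple, compute $c_\pm$ at $(P(A),Q(A))$ and
   $$z(\tau,A,\nu):=\pi_{\tau,A}(\nu)\,e^{\eta\nu}\,\Psi^\tau_\nu(A)\big/\Psi^\tau_{T'}(1,1).$$

   (b) In each cell, divide the weight $\sum_{\tau,\nu}zc_+$ equally among the positives and $\sum_{\tau,\nu}zc_-$ equally among the negatives. Normalize and obtain $h_t$. If no triple is active, use any weights.

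   (c) Split each cell by $h_t$. For each active triple, move its probability from $\nu$ to $\nu'$, rounded up to a multiple of $1/N$. Both children inherit the resulting distributions.

   (d) Merge children that have the same value of $\lfloor(N/\delta')\ln(P/Q)\rfloor\in\mathbb Z\cup\{\pm\infty\}$. Average their countdown distributions with weights proportional to $P+Q$. Attach children that contain no training example to any cell.
4. **Output:** $f(x):=\ln(P(A)/Q(A))$, where $A$ is the final cell containing $x$.

**Figure 1:** The ROC-by-Majority algorithm.

---

The ingredients have several sources. The potentials $S^n\min$ are a cellwise form of those in boost-by-majority. Letting a hypothesis consume a variable amount of time at constant potential comes from BrownBoost (Freund, 2001), which has one global clock. Splitting and merging cells is due to Mansour and McAllester (2002). Long and Servedio (2005, 2007) use branching programs to imitate a biased random walk, including for the AUC. They call the weak learner at every node, so a walk of $T$ steps takes on the order of $T^2$ calls. The factor $1-\eta Y$ is that of the Prod algorithm (Cesa-Bianchi et al., 2007).

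### 3.2 The Value of One Hypothesis

**Lemma 3** *(A split is worth at least $j$ votes.)* Let $\gamma\le\gamma_0$, $P,Q>0$, $\nu>J$ and $\alpha,\beta\in[0,1]$. Then $|\eta Y|\le1/2$ and
$$(S_{\alpha,\beta}\Psi_{\nu'})(P,Q)\le\Psi_\nu(P,Q).$$

We first express the effect of a split as an integral. Moderate values of $Y$ are then handled by a second-order estimate, and large values by simulating many votes with one hypothesis.

**Proof** By (1), we may assume $(P,Q)=(1,1)$.

*Step 1: the gain from a split.* Put
$$k_{\alpha,\beta}(y):=e^{-|y|/2}-(1-\alpha)e^{-y/2}-\beta e^{y/2}.$$
A sum of two minima is the minimum of four sums. This gives
$$\Phi[\varphi]-S_{\alpha,\beta}\Phi[\varphi]=\int\max(0,k_{\alpha,\beta},k_{1-\alpha,1-\beta})\,\varphi\ \ge\ \int(k_{\alpha,\beta})_+\,\varphi .\tag{5}$$
Equality holds if $\alpha\ge\beta$, because then $k_{1-\alpha,1-\beta}\le0$.

For the symmetric split with $\alpha+\beta=1$ and $\ln(\alpha/\beta)=v>0$,
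$$k_{\alpha,\beta}(y)=\frac{\sinh((v-|y|)/2)}{\cosh(v/2)},\qquad\int(k_{\alpha,\beta})_+=4-\frac4{\cosh(v/2)}=\frac{v^2}2\big(1+O(v^2)\big).\tag{6}$$
Write $\kappa:=k_{r,w}$. Then $D_\nu=\int\kappa_+\varphi_\nu$, so $\ln D_\nu$ is $3\varepsilon$-Lipschitz in $\nu$. By flatness,
$$D:=D_\nu=(1+O(\varepsilon))\,\frac{\ell^2\psi_\nu(0)}2,\qquad c_\pm=(1+O(\varepsilon))\,\frac4\ell\le\frac5\ell .\tag{7}$$
Hence $|Y|\le10/\ell$ and $|\eta Y|\le1/2$. With $u:=j-1$, it follows that
$$Y\le u\le Y+\eta Y^2,\qquad |u|\le\tfrac32|Y|.\tag{8}$$
If $j\le0$, then $\nu'=\nu$ and the claim is immediate. Assume $j>0$. By (8), this implies $Y>-2$.

*Step 2: the case $Y\le800$.* Here $j\le J$, so $\nu'=\nu-1-u$. Write $k_{\alpha,\beta}=\kappa+\Lambda$, where
$$\Lambda(y):=(\alpha-r)e^{-y/2}+(w-\beta)e^{y/2}=\frac{\Lambda(\ell)\sinh\frac{\ell+y}2+\Lambda(-\ell)\sinh\frac{\ell-y}2}{\sinh\ell}.$$
Let $\xi:=\max(|\Lambda(\ell)|,|\Lambda(-\ell)|)/\ell$. The last expression shows that $|\Lambda|\le\xi\ell$ on $[-\ell,\ell]$ and $|\Lambda'|\le2\xi$ on $[-2\ell,2\ell]$. By (3) and (4), $DY=\int_{-\ell}^\ell\Lambda\psi_{\nu-1}$, so (7) gives $|Y|\le5\xi$.

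Decompose
$$(\kappa+\Lambda)_+=\kappa_++\Lambda\,\mathbb 1_{[-\ell,\ell]}+E .$$
The remainder $E$ is the negative part of $\kappa+\Lambda$ inside $[-\ell,\ell]$ and its positive part outside. In particular $E\ge0$.

Since $\kappa(\pm\ell)=0$, we have $|\kappa+\Lambda|=\xi\ell$ at one of the two endpoints. Also $\kappa+\Lambda$ is $(2\xi+\frac12)$-Lipschitz on $[-2\ell,2\ell]$. On one side of that endpoint, the graph of $E$ therefore lies above a triangle of height $\xi\ell$ and base $\xi\ell/(2\xi+\frac12)\le\ell/2$. This triangle has area $\ell^2\xi^2/(4\xi+1)$. By (7) and the Lipschitz bounds on $\ln\psi$,
$$\int E\,\psi_{\nu'}\ge D\,\frac{\xi^2}{4\xi+1}.$$
The Lipschitz bounds in $\nu$ also give
$$S\Psi_{\nu'}=\Psi_{\nu-u}=\Psi_\nu+D\big(u+O(\varepsilon u^2)\big),\qquad\int_{-\ell}^\ell\Lambda\psi_{\nu'}=D\big(Y+O(\varepsilon|u|\xi)\big).$$
By (5), $S_{\alpha,\beta}\Psi_{\nu'}\le S\Psi_{\nu'}-\int_{-\ell}^\ell\Lambda\psi_{\nu'}-\int E\psi_{\nu'}$. Using (8), $\eta\le\varepsilon$ and $|Y|\le5\xi$, we obtain
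$$\frac{S_{\alpha,\beta}\Psi_{\nu'}-\Psi_\nu}D\le O(\varepsilon|Y|\xi)-\frac{\xi^2}{4\xi+1}.$$
Now $|Y|\xi\le\min(5\xi^2,800\xi)$, which is at most an absolute constant times $\xi^2/(4\xi+1)$. The right side is therefore nonpositive for small $\varepsilon$.

*Step 3: the case $Y>800$.* By (3), $e^{-\ell}\le c_+/c_-\le e^\ell$, so (7) gives $|c_+-c_-|\le5$. Thus $Y\le c_+(\alpha-\beta-\gamma)+5$, and so $\alpha-\beta\ge\ell Y/10$.

Let $S_*$ be the symmetric split with $v=80\ell$, and let $n:=\lfloor Y/800\rfloor$. Both $\ln\frac\alpha\beta$ and $\ln\frac{1-\beta}{1-\alpha}$ are at least $\alpha-\beta\ge80\ell n$. Each outcome of $n$ successive $S_*$ splits has a pair of masses whose log-ratio lies in $[-80\ell n,80\ell n]$. That pair is therefore a nonnegative combination of $(\alpha,\beta)$ and $(1-\alpha,1-\beta)$.

These two vectors are linearly independent, and the outcomes sum to $(1,1)$. So the coefficients of each vector sum to one over the outcomes. Superadditivity now gives
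$$S_{\alpha,\beta}\Psi_{\nu'}\le S_*^n\Psi_{\nu'},$$
an instance of the comparison of experiments of Blackwell (1953).

For any flat potential $\Phi=\Phi[\varphi]$, (5) and (6) give, at $(1,1)$,
$$\Phi-S_*\Phi=(1+O(\varepsilon))\,6400\,\frac{\ell^2\varphi(0)}2,\qquad\Phi-S^{3200}\Phi=(1+O(\varepsilon))\,3200\,\frac{\ell^2\varphi(0)}2 .$$
The second formula follows by telescoping. Thus $S_*\Phi\le S^{3200}\Phi$ for small $\varepsilon$, and by (1) this holds at every point. Since $S$ preserves flatness, induction gives $S_*^n\Psi_{\nu'}\le\Psi_{\nu'+3200n}$. Finally, $3200n\ge2Y\ge j$, so $\nu'+3200n\ge\nu$. ∎

### 3.3 Two Properties of Independent Votes

The first property lets us remove the shift $\Delta$ from the targets. The second is used in Section 4.

**Lemma 4** Let $\gamma\le\gamma_0$, $n\ge0$ and $\theta\ge0$.

(a) $B_{n+2}(1,e^{\theta+\ell^2/10})\le B_n(1,e^\theta)$.

(b) If $\theta\le\ell(\gamma n/2-1)$, then $B_{n+2}(1,e^\theta)\le(1-\ell^2/45)\,B_n(1,e^\theta)$.

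**Proof** If $\theta\ge n\ell$, then $B_n(1,e^\theta)=1$, so (a) is trivial and (b) does not apply. Assume $\theta<n\ell$.

Index the vote counts by their log-likelihood ratios $x\in\{-n\ell,-(n-2)\ell,\dots,n\ell\}$. Their masses are $(s(x)e^{x/2},s(x)e^{-x/2})$, where $s(k\ell)=\binom n{(n+k)/2}(rw)^{n/2}$ decreases in $|k|$. Thus
$$B_n(1,e^\theta)=e^{\theta/2}\sum_xs(x)\,e^{-|x-\theta|/2}.$$
Let $x^*$ be an index nearest to $\theta$, so that $|x^*-\theta|\le\ell$. Put $M:=e^{\theta/2}s(x^*)$.

Take $\theta'\in[\theta,\theta+\ell/2]$ and let $y:=\theta'-x^*$. At the count $x^*$, reverse the decision if two further votes both oppose it. At costs $(1,e^{\theta'})$ this saves $e^{\theta'/2}s(x^*)\cdot2rw\sinh(\ell-|y|/2)$. Since $|y|\le3\ell/2$,
$$B_n(1,e^{\theta'})-B_{n+2}(1,e^{\theta'})\ge M\ell/9.\tag{9}$$

For (a), take $\theta'=\theta+\ell^2/10$. Every index $x>\theta$ has $|x|\ge|x^*|$. Hence
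$$B_n(1,e^{\theta'})-B_n(1,e^\theta)\le(e^{\ell^2/10}-1)\,e^{\theta/2}\sum_{x>\theta}s(x)e^{-(x-\theta)/2}\le M\,\frac{e^{\ell^2/10}-1}{1-e^{-\ell}}\le\frac{M\ell}9 .$$
Together with (9), this proves (a).

For (b), we have $|x^*|\le\ell\gamma n/2$. For indices $k\ell$ with $0<k\le\gamma n/2$,
$$\frac{s((k-2)\ell)}{s(k\ell)}\le\frac{n+k}{n-k}\le e^{\ell/2}.$$
Therefore $s(x)\le s(x^*)e^{|x-x^*|/4}$ for all $x$, and
$$B_n(1,e^\theta)\le Me^{\ell/2}\sum_{i\in\mathbb Z}e^{-|i|\ell/2}\le5M/\ell .$$
Now apply (9) with $\theta'=\theta$. ∎

### 3.4 Proof of Theorem 2

There are four steps. We show that the potential of each target barely increases, that almost all countdowns finish, that this bounds the cost at each grid point, and that the grid suffices.

**Proof** Define
$$V_\tau:=\sum_{A,\nu}\pi_{\tau,A}(\nu)\frac{\Psi^\tau_\nu(A)}{\Psi^\tau_{T'}(1,1)},\qquad Z:=\sum_{\text{active }(\tau,A,\nu)}z(\tau,A,\nu).$$
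Initially $V_\tau=1$ and $Z\le2(T+1)e^{\eta T'}$. Cells containing only one class have potential zero.

*Step 1: the potentials barely increase.* Step (c) of the algorithm does not increase $V_\tau$. For active triples this follows from Lemma 3, since rounding a countdown up lowers the potential. For the other triples it follows from superadditivity.

In step (d), suppose a child with masses $(P,Q)$ joins a cell with total masses $(\bar P,\bar Q)$. Its averaging weight is $\omega=(P+Q)/(\bar P+\bar Q)$. The two log-ratios differ by at most $\delta'/N$, so $\omega(\bar P,\bar Q)\le e^{\delta'/N}(P,Q)$ in each coordinate. By monotonicity and homogeneity, merging multiplies each of $V_\tau$ and $Z$ by at most $e^{\delta'/N}$. At the end, therefore, $V_\tau\le e^{\delta'}$.

*Step 2: almost all countdowns finish.* Let $(\alpha_A,\beta_A)$ be the split of $A$ by $h_t$. The guarantee of the weak learner reads
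$$\sum z\,\big(c_+(1-\alpha_A)+c_-\beta_A\big)\le w\sum z\,(c_++c_-).$$
By (4), this is exactly $\sum zY\ge0$.

A countdown that still exceeds $J$ after step (c) is at most $\nu-j+1/N$. Also $e^{-\eta j}=e^{-\eta}(1-\eta Y)$. By Lemma 3, the value of $Z$ after step (c) is at most
$$e^{-\eta+\eta/N}\sum z\,(1-\eta Y)\le e^{-\eta+\eta/N}Z .$$
After $N$ rounds, including the merges,
$$Z\le2(T+1)\,e^{\delta'+\eta}\,e^{-\eta(N-T')}\le\delta'.$$

*Step 3: the cost at a grid point.* At $(1,1)$, flatness gives
$$\Psi_\nu\ge\psi_\nu(0)\int e^{-(1/2+\varepsilon/\ell)|y|}\,dy\ge\psi_\nu(0)\,\ell/\varepsilon .$$
By (7), $D_\nu\le\varepsilon\ell\,\Psi_\nu\le\eta\Psi_\nu$, and (1) extends this to every point. Hence $\Psi_J\le e^{\eta\nu}\Psi_\nu$ for $\nu>J$, while $\Psi_J\le\Psi_\nu$ for $\nu\le J$. Summing over the final cells,
$$\sum_A\Psi_J(A)\le(V_\tau+Z)\,\Psi_{T'}(1,1)\le(e^{\delta'}+\delta')\,\Phi_{T'}(1,1).\tag{10}$$

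Consider the target (2). The operator $S$ maps $\min(P,e^yQ)$ to
$$r\min(P,e^{y-\ell}Q)+w\min(P,e^{y+\ell}Q)\ge\min(P,e^{y-\ell}Q).$$
By the choice of $\Delta$,
$$\Psi_J\ge\Phi_{J+1}\ge\Pr\big(\zeta\ge-\sigma\ln\tfrac1{\delta'}\big)\min(P,e^\theta Q)\ge(1-\delta')\min(P,e^\theta Q).$$
In the other direction, since $\sigma\le1/2$,
$$\mathbb E\max(1,e^{\zeta-\Delta})=1+\frac{\sigma e^{-\Delta/\sigma}}{2(1-\sigma)}\le1+\delta',$$
so $\Phi_0\le(1+\delta')\min(P,e^{\theta+2\Delta}Q)$.

Because $f$ orders the cells by $P/Q$, we have $R_f(a,b)=\sum_A\min(aP(A),bQ(A))$. Thus (10) yields
$$R_f(1,e^\theta)\le\frac{(e^{\delta'}+\delta')(1+\delta')}{1-\delta'}\,B_{T'}(1,e^{\theta+2\Delta})\le(1+\delta)\,B_{T'}(1,e^{\theta+2\Delta}).$$

*Step 4: all costs.* Let $\theta'\in[0,T\ell]$, and choose a grid point $\theta\in[\theta',\theta'+\ell]$. Monotonicity in the costs and $(T'-T)/2$ applications of Lemma 4(a) give
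$$R_f(1,e^{\theta'})\le(1+\delta)\,B_{T'}(1,e^{\theta'+2\Delta+\ell})\le(1+\delta)\,B_T(1,e^{\theta'}).$$
If $\theta'>T\ell$, then $B_T(1,e^{\theta'})=1\ge R_f(1,e^{\theta'})$. Homogeneity covers all $b\ge a>0$, and the mirrored targets cover $a\ge b>0$. If either cost is zero, both sides vanish. ∎

## 4. Limits of the Equivalence

Theorem 2 uses extra calls, and its output is not a linear combination of the weak hypotheses. We show that both features are necessary.

### 4.1 Equivalence Does Not Hold Without Extra Calls

**Theorem 5** *(The overhead has the optimal order.)* Let $\gamma\le\gamma_0$ and $T\ge\gamma^{-5}$. For every booster with at most $T+(\ln T)/(200\gamma)$ calls, there are a training set, a weak learner and a cost $b$ with
$$R_f(1,b)\ge T^{\gamma/5000}\,B_T(1,b).$$

For $\gamma_0$ small enough, this factor exceeds $1+\gamma$. So when $T\ge\gamma^{-5}$ and $1/T\le\delta\le\gamma$, the guarantee of Theorem 2 requires exactly $T+\Theta(\gamma^{-1}\ln T)$ calls.

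The weak learner below behaves like independent votes until near the end. It then withholds all information from whichever score ranges the booster weights least.

**Proof** Let $L$ be the largest even integer not exceeding $(\ln T)/(100\gamma)$, so that $L\ge(\ln T)/(200\gamma)$. We may assume that the booster makes $T+L$ calls. For the first $n:=T-L$ rounds, err at rate $w$ on every group, as in Proposition 1. Give each example the position $\ell\sum_{t\le n}h_t(x)$.

Take as *centers* the multiples of $6L$ in $[0,\ell(\gamma n/2-1)]$. This interval has length at least $\gamma^2T/2$, so there are at least $8\gamma^3T/\ln T$ centers. The *block* of a center $\theta$ consists of the examples with position in $[\theta-3L,\theta+3L)$. All blocks are initially *live*.

In each of the remaining $2L$ rounds, if $G$ blocks are live, retire the $\lceil2\gamma G\rceil$ heaviest of them. Err at rate $1/2$ on the groups in blocks that remain live, and at rate $1/4$ on all other groups. The live blocks have weight at most $1-2\gamma$. The weighted error is therefore at most $\frac14+\frac14(1-2\gamma)=w$.

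Each round leaves at least $(1-2\gamma)G-1$ live blocks. Since $(1-2\gamma)^{2L}\ge T^{-1/20}$ and $\gamma^4\ge T^{-4/5}$, the final number is at least
$$T^{-1/20}\,\frac{8\gamma^3T}{\ln T}-\frac1{2\gamma}\ \ge\ \frac1\gamma\Big(\frac{8T^{3/20}}{\ln T}-\frac12\Big)>0 .$$

Let $\theta$ be a surviving center, and consider the ideal pattern masses, in which rounding is ignored. Inside its block, the last $2L$ rounds leave the log-likelihood ratio unchanged. Outside the block, they move it by at most $2L\ln3<3L$. No pattern crosses $\theta$, so the least cost at $(1,e^\theta)$ is still $B_n(1,e^\theta)$. By Lemma 4(b),
$$B_n(1,e^\theta)\ge e^{\ell^2L/90}B_T(1,e^\theta)\ge T^{\gamma/4500}B_T(1,e^\theta).$$
All ideal masses are at least $4^{-(T+L)}$. Taking $I$ and $K$ large thus makes the relative effect of rounding arbitrarily small. ∎

### 4.2 Equivalence Does Not Hold for Linear Combinations

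**Theorem 6** *(Linear combinations lose a constant factor.)* For every $\rho\in(1,3/2)$ there is $\mu>0$ with the following property. Let $\gamma\to0$ with $\gamma^2T\to\mu^2$ and $N/T\to1$. Once $\gamma$ is small enough, for every $N$-call booster that outputs $f=\lambda_0+\sum_t\lambda_th_t$, there are a training set, a weak learner and a cost $b$ with $R_f(1,b)\ge\rho B_T(1,b)$.

The coefficients may be chosen after all the calls. In the same regime, Theorem 2 with $\delta=1/T$ has $N/T\to1$ and a ratio of at most $1+1/T$.

**Proof** Divide the positives into two fixed halves, and refine the groups accordingly. In each round, err at rate $w$ on the negatives, at rate $0$ on the heavier half of the positives, and at rate $1-\gamma$ on the lighter half. The weighted error is at most $w$. By taking $I$ and $K$ large, we may work with the ideal distributions, under which the votes are independent within each of the three sets.

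Suppose the claim fails along a sequence $\gamma\to0$. A constant $f$ has $R_f(1,b)=1$ for $b\ge1$, which is all that the last paragraph requires. So assume $\lambda_0=0$ and $\sum_t\lambda_t^2=1$.

Put $M:=\gamma\sum_t\lambda_t$. The negatives have mean score $-M$. The two halves of the positives have means $M\pm H$ for some $H\ge0$, and each has variance at most $4\gamma$. Let $X$ be the score of a random negative. By Chebyshev's inequality, considering the three possible locations of the threshold,
$$R_f(1,b)\ge\min\big(1,\ \tfrac12+bx_+,\ bx_-\big)-o(1),\qquad x_\pm:=\Pr\big(X>M\pm H+\gamma^{1/4}\big).\tag{11}$$

Order the coefficients by decreasing magnitude. Pass to a subsequence on which $\lambda_i\to a_i$ for each $i$, $M\to M_\infty$ and $H\to H_\infty\in[0,\infty]$. Let $v:=(1-\sum_ia_i^2)^{1/2}$. Cauchy–Schwarz, applied to all but the first $k$ coefficients and followed by $k\to\infty$, gives $M_\infty\le v\mu$.

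By the Lindeberg central limit theorem, $X$ converges in law to $W+v\mathcal N-M_\infty$. Here $W$ is the sum of the $a_i$ with independent fair signs, and $\mathcal N$ is an independent standard normal. Write $F$ for the normal distribution function and $\bar F:=1-F$. If $v>0$, put $s:=H_\infty/v$. Since $\Pr(W\ge0)\ge1/2$,
$$\liminf x_\pm\ge\tfrac14\bar F(2\mu\pm s).\tag{12}$$
If $v=0$, then $\liminf x_-\ge\Pr(W>0)\ge1/4$, so (12) holds with $s:=\infty$.

For $b(z):=e^{2\mu^2+2\mu z}$, the central limit theorem gives
$$B_T(1,b(z))\to F(z)+b(z)\bar F(2\mu+z).$$
As $\mu\to\infty$, the quantity $b(z)\bar F(2\mu+z')$ tends to $0$ if $z'=z$ and to $\infty$ if $z'<z$.

Let $F(z_0)=2/3$. Choose $z_1>z_0$ with $\rho F(z_1)<1$, and $z_2>-z_0$ with $\rho F(z_2)<1/2$. Then fix $\mu$ large, depending only on these choices. By (11) and (12), if $s\le z_0$ then $R_f(1,b(z_1))\ge1-o(1)$. If $s>z_0$, then $R_f(1,b(z_2))\ge\frac12-o(1)$. In either case the ratio to $B_T$ eventually exceeds $\rho$, a contradiction. ∎

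## 5. Benefits of the Equivalence Relationship

In this section $f$ is the output of Theorem 2. We call the loss attained by $T$ independent votes, optimally scored, the *ideal value* of that loss. For each loss below, the weak learner of Proposition 1 holds every $T$-call booster to at least $1-o(1)$ times the ideal value as $I,K\to\infty$.

### 5.1 Rank Statistics

For a scoring function $g$, join its points $(\mathrm{FN},\mathrm{FP})$ by line segments, and for $p\ge1$ define
$$\mathrm{Push}_p(g):=\int_0^1\mathrm{FN}^p\,d\,\mathrm{FP}.$$
For $p=1$ this is $1-\mathrm{AUC}$. In general it is the normalized 0-1 objective of the P-Norm Push, with ties interpolated.

**Corollary 7** *(All $p$-norm pushes at once.)* For every $p\ge1$, $\mathrm{Push}_p(f)$ is at most $(1+\delta)^{p+1}$ times its ideal value. In the setting of Proposition 1, every $T$-call booster incurs at least $(1-\delta)^{p+1}$ times that value.

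**Proof** For a cost function $R$, let
$$U(R):=\{(u,v)\in[0,\infty)^2:\ au+bv<R(a,b)\text{ for some }a,b\ge0\}.$$
This set grows with $R$, and $U(cR)=cU(R)$. The region below the curve of $g$ contains $U(R_g)$. The two agree up to a null set when the curve is convex, as it is for $f$ and for independent votes. Now $\mathrm{Push}_p$ is the integral of $pu^{p-1}$ over that region, and dilation by $c$ multiplies this integral by $c^{p+1}$. Apply Theorem 2 and Proposition 1. ∎

Under independent votes, a positive outranks a negative exactly when more than half of their $2T$ votes are right. The ideal value of $1-\mathrm{AUC}$ is therefore $B_{2T}(\frac12,\frac12)$. If $\gamma\to0$ and $\gamma^2T\to\mu^2>0$, then Corollary 7, applied with a slightly smaller horizon, shows that the minimax misranking error tends to $\bar F(\sqrt2\,\mu)$. By Freund (1995), the minimax misclassification error tends to $\bar F(\mu)$. Thus ranking to a given error takes asymptotically half as many calls as classifying to that error.

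### 5.2 Estimating Probabilities and Minimizing Convex Objectives

Let $\tilde f:=f+\ln(I/K)$. The estimate $1/(1+e^{-\tilde f(x)})$ of $\Pr(y=1\mid x)$ is the frequency of positives in the cell of $x$, so it is exactly calibrated on the training set. The same function serves all the convex objectives below. Infinite scores are interpreted as limits.

**Corollary 8** *(Exponential and logistic objectives at once.)* Each objective in the table, evaluated at the stated score $g$, is at most the stated factor times its ideal value. Here $x_i$ ranges over the positives and $\tilde x_k$ over the negatives.

| Algorithm | Objective | Score $g$ | Factor |
|---|---|---|---|
| P-Classification | $\sum_ie^{-g(x_i)}+\frac1p\sum_ke^{pg(\tilde x_k)}$ | $\tilde f/(p+1)$ | $1+\delta$ |
| P-Norm Push | $\sum_k\big(\sum_ie^{g(\tilde x_k)-g(x_i)}\big)^p$ | $\tilde f/(p+1)$ | $(1+\delta)^{p+1}$ |
| Logistic regression | $\sum_i\ln(1+e^{-g(x_i)})+\sum_k\ln(1+e^{g(\tilde x_k)})$ | $\tilde f$ | $1+\delta$ |
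| Logistic ranking | $\sum_{i,k}\ln(1+e^{g(\tilde x_k)-g(x_i)})$ | $\tilde f$ | $(1+\delta)^2$ |

**Proof** Every potential $\Phi$ is a nonnegative mixture of the functions $P$, $Q$ and $\min(aP,bQ)$. This is the integral representation of the concave function $\Phi(\cdot,1)$ through its second derivative. Theorem 2 therefore implies
$$\sum_A\Phi(A)\le(1+\delta)(S^T\Phi)(1,1).\tag{13}$$

For the first and third rows, let $L_\pm$ be the losses on the two classes, and apply (13) to
$$\Phi(P,Q)=\inf_t\big(IP\,L_+(t)+KQ\,L_-(t)\big).$$
The stated score attains this infimum in each cell.

For the second row, minimizing the first objective over the intercept gives $1+1/p$ times the $(p+1)$-th root of the second objective. This identity underlies the equivalence of Ertekin and Rudin (2011), and it reduces the second row to the first.

For the last row, let $\Phi(x,y):=\inf_t\big(x\ln(1+e^{-t})+y\ln(1+e^t)\big)$. For any score that is constant on cells, the objective is at least
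$$\frac{IK}2\sum_{A,A'}\Phi\big(P(A)Q(A'),\ Q(A)P(A')\big),$$
with equality for the log-likelihood ratio. With either cell fixed, the summand is a potential in the other cell. Apply (13) twice. ∎

The matching lower bounds follow from the proof of Proposition 1, in which every pattern has at least $1-\delta$ times its ideal mass. So logistic regression and its ranking counterpart do have an equivalence in the minimax sense: one boosted function nearly attains the best $T$-call guarantee for both.

### 5.3 Runtime and Size

A cell containing both classes has $|\ln(P/Q)|\le\ln m$. Hence $f$ is a branching program of depth $N$ and width $O(N\delta^{-1}\ln m)$ that reads one hypothesis per layer. Each countdown takes at most $NT'+1$ values. Each density is a sum of $O(N)$ two-sided exponentials, so all the integrals have closed forms. The algorithm uses a number of arithmetic operations, exponentials and logarithms that is polynomial in $m$, $N$ and $1/\delta$.

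## 6. Conclusion

For small edges, an adversarial weak learner can be made as informative as independent votes for classification and ranking simultaneously. The price of serving all costs is an additive number of calls, which we determined up to a constant factor for large $T$. Linear combinations of the weak hypotheses cannot achieve this equivalence.

The algorithm needs to know $\gamma$ and $T$, and our constants are far from practical. It remains open whether the same overhead suffices for all edges and for an unknown horizon. The exact overhead when $T$ is close to $\gamma^{-2}$ is also open.
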